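# The Price of Arc Consistency in Optimization Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewriting the objective function of an answer set program over a weighted comparator network can save exponentially many nogoods in a branch-and-bound optimality proof. It can also make unit propagation lose generalized arc consistency (GAC). We ask whether some other rewriting, computed from the objective function alone, can keep both the savings and GAC. If the rewriting has positive weights and preserves objective values, the answer is no: there are weights within a factor of two of each other for which GAC forces exponentially many nogoods, whatever the size of the rewriting. Allowing all values to be shifted by a constant changes the answer. For every objective function with positive integer weights, we construct a shifted rewriting that maintains GAC. Its size, and the least number of objective nogoods needed for any program, are at most the ratio $\rho$ of the largest to the smallest weight times a polynomial in the length of the objective function. Finally, we prove that this linear dependence on $\rho$ is optimal in the worst case, up to such polynomial factors, among all rewritings that preserve the order of objective values.

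**Keywords:** answer set programming, comparator network, generalized arc consistency, optimization rewriting, unit propagation

## 1 Introduction

Solvers for answer set programming (ASP) commonly handle optimization by branch-and-bound. Each answer set found sets a bound on the objective function. A propagator enforces the bound and explains its inferences by nogoods. *Optimization rewriting* (Bomanson et al. 2016) is a preprocessing step that restates the objective function over auxiliary atoms, so that one nogood can exclude many more candidates.

Bomanson and Janhunen (2020) obtain such rewritings by attaching a comparator network to the atoms being optimized and moving weights onto its wires. They prove that, for programs choosing at least $k$ out of $n$ atoms of unit weight, this reduces the number of nogoods from $\binom nk$ to at most $n-k+1$. They also show by an example that, with unequal weights, unit propagation no longer maintains *generalized arc consistency* (GAC): an atom that is too heavy for the current bound need not be set to false. They suggest recovering these inferences as future work.

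In this paper, we ask whether the lost inferences are the necessary price of the saved nogoods. We consider all rewritings that depend on the objective function alone and preserve the order of its values, with arbitrary auxiliary atoms and arbitrary redundant constraints. One might expect a cheap repair, since every pseudo-Boolean inequality with a fixed bound has a polynomial-size encoding that maintains GAC (Bailleux et al. 2009). A rewriting, however, learns the bound only through the propagator of the new objective function, and this turns out to be a severe restriction.

The answer is governed by the *spread* $\rho$, the ratio of the largest weight to the smallest.

- There are objective functions, one for each $n\ge2$ and $m\ge1$, with $\rho<n2^m$, on which every arc consistent rewriting with fewer than $2^m/(n+1)$ weighted literals needs $\binom{n}{\lfloor n/2\rfloor}$ nogoods for some program. A weighted comparator network needs one (Theorem 2).
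- If values are preserved exactly and weights are positive, as with comparator networks, then GAC can force $\binom nk$ nogoods already for $\rho<2$, regardless of the size of the rewriting (Theorem 3).
- If a constant may be added to all values, then GAC is always attainable with size and number of nogoods at most $\rho$ times a polynomial (Theorem 4).

As in the analysis of Bomanson and Janhunen, we count the nogoods contributed by the objective function. The lower bounds hold for every propagator that supplies such nogoods. The upper bound concerns a suitably chosen propagator and is not a bound on total solving time.

The paper proceeds as follows. Section 2 defines rewritings and the two criteria by which we judge them. Section 3 shows that GAC places rigid conditions on the weighted literals. Section 4 derives the lower bounds and gives the matching construction. Section 5 discusses related work, and Section 6 concludes.

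## 2 Preliminaries

We assume familiarity with ground normal programs and their answer sets. A *literal* is an atom $a$ or its negation $\neg a$, and $\neg\neg a=a$. A *nogood* is a set of literals. An interpretation *violates* a nogood if it makes all of these literals true, and *satisfies* it otherwise. We abbreviate $X\cup\{x\}$ and $X\setminus\{x\}$ to $X+x$ and $X-x$.

### 2.1 Objective Functions and Their Rewritings

An *objective function* is an expression $e=w_1x_1+\dots+w_nx_n$ with positive integer weights over a set $V$ of *input atoms*. It is to be minimized, and $e(X)$ denotes the total weight of $X\subseteq V$. Its *spread* is $\rho=\max_i w_i/\min_i w_i$.

**Definition 1.** A *rewriting* of $e$ is a triple $R=\langle Q,\Delta,e'\rangle$ with the following properties.

1. $Q$ is a set of normal rules with auxiliary head atoms. For every $X\subseteq V$, the program $Q$ with the facts $X$ has a unique answer set $M_X$.
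2. $\Delta$ is a set of nogoods satisfied by every $M_X$.
3. $e'=\sum_{\ell\in U}u(\ell)\,\ell$ assigns positive weights to a set $U$ of *weighted literals*. Writing $e'(X)$ for its value in $M_X$, we have $e'(X)<e'(Y)$ iff $e(X)<e(Y)$.

The rewriting is *value-preserving* if $e'(X)=e(X)$ for all $X$, and *shifted* if $e'(X)-e(X)$ is constant. Its *size* is the number of literal occurrences in $Q$, $\Delta$, and $e'$.

We write $L(X)$ for the set of weighted literals true in $M_X$ and extend $u$ additively to sets. Thus $e'(X)=u(L(X))$.

The set $\Delta$ is what the solver propagates on. It may contain the completion of $Q$, loop nogoods, or even every valid nogood. Negative weights fit the definition after complementing literals, and priority levels fit it after scaling. Rewritings by weighted comparator networks are value-preserving (Bomanson and Janhunen 2020, Theorem 3), and their weighted literals are atoms that represent wire values.

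### 2.2 Propagation and Optimality Proofs

The bound $e'<c$ is represented by the nogoods
$$\Gamma_c=\{\delta\subseteq U\mid u(\delta)\ge c\}.$$
*Unit propagation* (UP) extends a set of derived literals by adding $\neg\ell$ whenever some nogood $\delta\ni\ell$ has all of $\delta-\ell$ derived. On $\Gamma_c$ this is the usual propagator, which falsifies each literal whose weight would bring the total up to the bound.

**Definition 2.** A rewriting *maintains GAC*, or is *arc consistent*, if the following holds for all $T,Z\subseteq V$ and $x\in V\setminus T$ with $e(T)<e(Z)\le e(T+x)$. Starting from the atoms in $T$, UP on $\Delta\cup\Gamma_{e'(Z)}$ derives $\neg x$.

Here $Z$ is the best solution so far and $T$ is the set of input atoms currently true. The definition asks only for the inferences on input atoms that were available before rewriting.

**Definition 3.** Let $P$ be a program that has answer sets and mentions no auxiliary atom of $R$. The *solutions* of $P$ are the intersections of its answer sets with $V$. Let $Z$ be an optimal solution. The *nogood number* $\kappa(P,R)$ is the least size of a set $\Lambda\subseteq\Gamma_{e'(Z)}$ such that $M_X$ violates a member of $\Lambda$ for every solution $X$. We write $\kappa(P,e)$ for this number when $e$ is left as it is.

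A complete propagator call history in the sense of Bomanson and Janhunen (2020) yields such a set $\Lambda$, so its length is at least $\kappa(P,R)$. Conversely, $\kappa(P,R)$ calls suffice for a propagator that is called on answer sets and takes its explanations from a smallest $\Lambda$.

The *binomial program* $P^n_k$ has as its solutions the subsets of $\{x_1,\dots,x_n\}$ with at least $k$ elements. The following example shows what there is to lose.

**Example 1.** Let $0=w_0<w_1<\dots<w_n$, and consider the insertion sorting network that inserts $x_n,x_{n-1},\dots,x_1$ in this order. It has $\binom n2$ comparators. After $x_t$ has been inserted, the wires carry atoms $c_{t,j}$ stating that at least $j$ of $x_t,\dots,x_n$ are true. Moving the smaller input weight across each comparator in turn gives
$$e'=\sum_{t=1}^n\sum_{j=1}^{n-t+1}(w_t-w_{t-1})\,c_{t,j}.$$
The optimal solution of $P^n_k$ is $Z=\{x_1,\dots,x_k\}$, and $L(Z)=\{c_{t,j}\mid j\le k-t+1\}$. These atoms are true in every solution. Hence the single nogood $L(Z)$ proves optimality. ∎

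## 3 The Structure of Arc Consistent Rewritings

In this section, we determine what GAC implies for the sets $L(X)$. We begin with the example given by Bomanson and Janhunen (2020, Section 4.3).

**Example 2.** One comparator turns $40x+70y$ into $30y+40(x\wedge y)+40(x\vee y)$. Under the bound $e'<70$, UP does not derive $\neg y$. The reason is that making $y$ true switches on two weighted literals, and the propagator can reject neither of them alone. ∎

The next lemma shows that redundant constraints can never overcome this obstacle. In Lemmas 1–4, $R$ is an arc consistent rewriting of $e$.

**Lemma 1.** *For all $x\in Z\subseteq V$ there is a literal $g=g(Z,x)$ such that every $Y\supseteq Z-x$ with $e(Y)<e(Z)$ satisfies*
$$L(Z)\setminus L(Y)=\{g\}\qquad\text{and}\qquad u\big(L(Y)\setminus L(Z)\big)=u(g)-\big(e'(Z)-e'(Y)\big)<u(g).$$

*Proof.* Run UP on $\Delta\cup\Gamma_{e'(Z)}$ from $Z-x$. By GAC it derives $\neg x$, which is false in $M_Z$. Let $\neg g$ be the first derived literal that is false in $M_Z$, and let $\delta$ be the nogood that produces it. Then $M_Z$ violates $\delta$, so $\delta\notin\Delta$. Therefore $\delta\subseteq L(Z)$ and $u(\delta)\ge u(L(Z))$. Since weights are positive, $\delta=L(Z)$.

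Now let $Y$ be as stated. The interpretation $M_Y$ contains $Z-x$ and satisfies $\Delta\cup\Gamma_{e'(Z)}$, so every derived literal is true in it. These literals include $\delta-g$ and $\neg g$, which proves the first equation. The second follows by comparing the weights of $L(Z)$ and $L(Y)$. ∎

In words, removing one input atom switches off exactly one weighted literal, and this remains so if atoms of smaller total weight are added at the same time. Any number of lighter literals may be switched on.

Fix a set $I\subseteq V$. For $S\subseteq V\setminus I$, the *cube of $S$* is $\{S\cup X\mid X\subseteq I\}$. A weighted literal *varies* on a cube if it belongs to $L(Y)$ for some but not all members $Y$ of the cube.

**Definition 4.** The rewriting is *trivial on the cube of $S$* if there are distinct literals $a_x\notin L(S)$, for $x\in I$, such that
$$L(S\cup X)=L(S)\cup\{a_x\mid x\in X\}\qquad\text{for all }X\subseteq I.$$
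A *defect of $S$* is a pair $\langle\ell,X\rangle$ with $X\subseteq I$ and $|X|\le1$ such that $\ell\in L(S\cup X)\setminus L(S\cup X')$ for some $X'$ with $X\subseteq X'\subseteq I$.

On a cube where it is trivial, a rewriting merely renames the input atoms.

**Lemma 2.** *If the atoms of $I$ have pairwise distinct weights and $S$ has no defect, then $R$ is trivial on the cube of $S$.*

*Proof.* As $S$ has no defect, $L(S)\subseteq L(S+x)$ for all $x\in I$. By Lemma 1, $L(S+x)=L(S)+a_x$ for a literal $a_x\notin L(S)$. The values $e'(S+x)$ are pairwise distinct, and hence so are the literals $a_x$.

For $X\subseteq I$, the absence of defects gives $L(S\cup X)\supseteq L(S)\cup\{a_x\mid x\in X\}$. Removing the atoms of $X$ one at a time and applying Lemma 1 gives $|L(S\cup X)\setminus L(S)|\le|X|$. The inclusion is therefore an equality. ∎

For distinct weights, this already settles the case of comparator networks.

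**Corollary 1.** *Let $e$ have pairwise distinct weights. If a rewriting of $e$ by a weighted comparator network maintains GAC for some choice of $\Delta$, then every wire of nonzero weight is equivalent to an input atom.*

*Proof.* Take $I=V$ and $S=\emptyset$. Wire values are monotone in the input, so there are no defects. They are all false on input $\emptyset$ and all true on input $V$. Lemma 2 gives $U=L(V)=\{a_x\mid x\in V\}$, where $a_x$ is equivalent to $x$. ∎

General rewritings need not be monotone, and Section 4.2 exploits this. We next show that, in the presence of much heavier atoms, each defect can be used only once. A set $H=\{h_1,\dots,h_m\}$ disjoint from $I$ is a *tower over $I$* if
$$e(\{h_j\})>e(I\cup\{h_1,\dots,h_{j-1}\})\qquad\text{for }1\le j\le m.$$
For the rest of this section, let $V=I\cup H$ for such a tower.

**Lemma 3.** *Let $h_j\in Z\subseteq V$, and let $S'\subseteq H-h_j$ agree with $Z$ on $h_{j+1},\dots,h_m$. Then every literal that varies on the cube of $S'$ is lighter than $g(Z,h_j)$.*

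*Proof.* Put $B=Z\cap\{h_j,\dots,h_m\}$ and $\theta=u(g(B,h_j))$. Call a weighted literal *heavy* if its weight is at least $\theta$.

Consider any $Y$ with $Y\cap\{h_j,\dots,h_m\}=B-h_j$. The tower condition gives $e(Y)<e(B)$. By Lemma 1, the heavy literals in $L(Y)$ are exactly the heavy literals in $L(B)$ other than $g(B,h_j)$. This applies to every member of the cube of $S'$, so no heavy literal varies on that cube. It also applies to $Y=Z-h_j$.

It remains to show that $g(Z,h_j)$ is heavy. Let $\varphi(X)$ be the total weight of the heavy literals in $L(X)$. We claim that $\varphi(X-x)\le\varphi(X)$ for $x\in X$. If $g(X,x)$ is heavy, then by Lemma 1 it outweighs all the literals gained. If it is not heavy, then no heavy literal is lost or gained. This proves the claim, and since $B\subseteq Z$,
$$\varphi(Z)\ge\varphi(B)=\varphi(Z-h_j)+\theta.$$
Thus $L(Z)\setminus L(Z-h_j)$ contains a heavy literal, and its only element is $g(Z,h_j)$. ∎

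**Lemma 4.** *Let $S,S'\subseteq H$ with $e(S')<e(S)$, let $X\subseteq X'\subseteq I$, and let $\ell$ vary on the cube of $S'$. If $\ell\in L(S\cup X)$, then $\ell\in L(S'\cup X')$.*

*Proof.* List $S\setminus S'$ as $k_1,\dots,k_r$ in order of decreasing weight. Since $H$ is a tower and $e(S')<e(S)$, the atom $k_1$ is the heaviest one on which $S$ and $S'$ differ. Define
$$Z_0=S\cup X,\qquad Z_t=(S\cup S'\cup X')\setminus\{k_1,\dots,k_t\}\quad(1\le t\le r).$$
Then $Z_r=S'\cup X'$.

For each $t\ge1$ we have $Z_t\supseteq Z_{t-1}-k_t$ and $e(Z_t)<e(Z_{t-1})$. For $t>1$ this holds because nothing is added. For $t=1$, the added atoms lie in $I$ or below $k_1$ in the tower, so together they are lighter than $k_1$. By Lemma 1, the only literal lost in step $t$ is $g(Z_{t-1},k_t)$.

Moreover, $k_t\notin S'$, and $Z_{t-1}$ agrees with $S'$ on the tower atoms above $k_t$. By Lemma 3, the literal lost is heavier than $\ell$. Hence $\ell$ survives every step. ∎

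**Theorem 1.** *Let $V=I\cup H$, where the atoms of $I$ have pairwise distinct weights and $H$ is a tower over $I$. An arc consistent rewriting with $A$ weighted literals is trivial on the cube of $S$ for all but at most $(|I|+1)A$ sets $S\subseteq H$.*

*Proof.* Suppose that $\langle\ell,X\rangle$ is a defect of two different sets $S$ and $S'$. Distinct subsets of a tower have distinct weights, so we may assume $e(S')<e(S)$. The defect of $S$ gives $\ell\in L(S\cup X)$. The defect of $S'$ shows that $\ell$ varies on the cube of $S'$ and that $\ell\notin L(S'\cup X')$ for some $X'\supseteq X$. This contradicts Lemma 4.

There are $(|I|+1)A$ possible pairs $\langle\ell,X\rangle$, so at most that many sets have a defect. Lemma 2 applies to all the others. ∎

## 4 Application to Branch-and-Bound Optimization

We now turn to optimality proofs. Section 4.1 converts the preceding results into lower bounds, and Section 4.2 constructs a rewriting that meets the first of them.

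### 4.1 Formal Performance Limits

A rewriting that is trivial on a cube saves nothing on any program whose solutions lie in that cube.

**Lemma 5.** *If $R$ is trivial on the cube of $S$ and all solutions of $P$ lie in this cube, then $\kappa(P,R)\ge\kappa(P,e)$.*

*Proof.* Let $Z$ be optimal and let $\Lambda$ be a smallest set as in Definition 3. Each $\delta\in\Lambda$ is violated at some solution. Hence $\delta\subseteq L(S\cup X_\delta)$, where $X_\delta=\{x\in I\mid a_x\in\delta\}$.

It follows that $e'(S\cup X_\delta)\ge e'(Z)$, and so $e(S\cup X_\delta)\ge e(Z)$. Thus $S\cup X_\delta$ is a nogood for the original bound. If $M_{S\cup X}$ violates $\delta$, then $X_\delta\subseteq X$. The nogoods $S\cup X_\delta$ therefore exclude all solutions. ∎

For $n\ge2$ and $m\ge1$, consider the objective function
$$e_{n,m}=\sum_{i=1}^n(n^2+i)\,x_i+\sum_{j=1}^m2^jn^3\,h_j ,$$
whose spread is less than $n2^m$. Let $k=\lfloor n/2\rfloor$. For $S\subseteq\{h_1,\dots,h_m\}$, let $P_S$ be the program $P^n_k$ with the atoms of $S$ fixed to true and the other atoms $h_j$ fixed to false. The network of Example 1, applied to the atoms $x_i$, has nogood number one on every $P_S$.

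**Theorem 2.** *If $R$ is an arc consistent rewriting of $e_{n,m}$ with $A$ weighted literals, then $\kappa(P_S,R)\ge\binom n{\lfloor n/2\rfloor}$ for all but at most $(n+1)A$ of the $2^m$ sets $S$.*

*Proof.* The set $I=\{x_1,\dots,x_n\}$ has weight $n^3+n(n+1)/2<2n^3$, so the atoms $h_j$ form a tower over it. By Theorem 1 and Lemma 5, it suffices to show $\kappa(P_S,e_{n,m})\ge\binom nk$.

The optimal value exceeds $e_{n,m}(S)+kn^2$, whereas any $k-1$ atoms of $I$ weigh at most $(k-1)(n^2+n)<kn^2$. Hence a nogood that excludes $S\cup X$ with $|X|=k$ meets $I$ in exactly $X$. Different sets $X$ thus require different nogoods. ∎

For value-preserving rewritings no tower is needed, and additional size does not help.

**Theorem 3.** *Let $e=\sum_{i=1}^n(2^n+2^{i-1})\,x_i$ and $1\le k\le n$. Every value-preserving arc consistent rewriting $R$ of $e$ has $\kappa(P^n_k,R)\ge\binom nk$.*

*Proof.* Since $e'(\emptyset)=0$, we have $L(\emptyset)=\emptyset$. If the atoms of a set $X$ are removed one at a time, every literal of $L(X)$ is therefore lost at some step. By Lemma 1, the literal lost on removing $x_i$ weighs at least $w_i$. So every literal of $L(X)$ weighs more than $2^n$.

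The $k$-element sets have pairwise distinct values, all strictly between $k2^n$ and $(k+1)2^n$. Let $X$ be such a set, and let $\delta\subseteq L(X)$ be a nogood for the optimal bound. Then $u(\delta)>e(X)-2^n$, so $\delta$ cannot omit any literal of $L(X)$. Hence $u(\delta)=e(X)$, and $\delta$ excludes no other $k$-element set. ∎

### 4.2 Optimization Rewriting using Shifted Values

Theorem 3 depends on the fact that no weighted literal is true on the empty input. After a shift, many literals can be true there, and they can be derived from *upper* bounds on the solution. We use this to set up a chain reaction.

Each set $X$ receives an integer *level* $s(X)$, which determines $e(X)$ up to a small remainder. Each level has an indicator atom and a binary register. The register of level $s(X)$ holds the remainder, the registers above it are full, and those below it are empty. Once the propagator has rejected the highest remaining level, UP fills the register of that level. The added weight lets the propagator test the next level, and so on downwards.

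Assume $w_1\le\dots\le w_n$. Define
$$q_j=\lfloor 2n^2w_j/w_1\rfloor+j,\qquad s_j=(n+1)(q_j-2n^2)+1,$$
and extend $q$ and $s$ additively to sets. The highest level is $F=s(V)=O(n^4\rho)$.

**Lemma 6.** *The levels have the following properties.*

1. $0<s_1<\dots<s_n$.
2. *If $s(X)=s(Y)$, then $|e(X)-e(Y)|\le w_1/2$.*
3. *If $|J|\ge2$ and $s(J)\ge s_i$, then $e(J)\ge w_i+w_1/2$.*

*Proof.* Item 1 holds because $2n^2<q_1<\dots<q_n$. With $\gamma=2n^2/w_1$, we have
$$\gamma e(X)\le q(X)\le\gamma e(X)+n^2,\qquad s(X)=(n+1)\big(q(X)-2n^2|X|\big)+|X|.$$
As $|X|\le n$, the level $s(X)$ determines $|X|$ and then $q(X)$. It thus confines $e(X)$ to an interval of length $n^2/\gamma=w_1/2$, which proves Item 2.

For Item 3, divide $s(J)\ge s_i$ by $n+1$ and round down to obtain $q(J)-2n^2|J|\ge q_i-2n^2$. Then $q(J)\ge q_i+2n^2$, and so $\gamma e(J)\ge q(J)-n^2\ge\gamma w_i+n^2$. ∎

Let $\lambda(f)$ be the least value of a set of level $f$, or $0$ if there is no such set. These numbers can be computed by dynamic programming in $O(nF)$ arithmetic operations. Put
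$$p=\lceil\log_2(w_1+1)\rceil,\qquad C=2^p-1,\qquad r(X)=e(X)-\lambda(s(X)).$$
Lemma 6 gives $0\le r(X)\le C$. The new objective function is
$$e'=\sum_{f=1}^F\Big(\big(Cf+\lambda(f)\big)\,z_f+\sum_{\beta=0}^{p-1}2^\beta\,y_{f,\beta}\Big).\tag{1}$$
Its atoms are defined by an acyclic program $Q$ in four parts. Circuits are translated into rules gate by gate.

**Indicators.** The atom $z_f$ is true in $M_X$ iff $s(X)=f$. It is defined by the decision diagram for the partial sums of $s$, using $O(nF)$ rules in total.

**Exclusion atoms.** For each literal $\ell$ over $V$ and each $0\le f\le F$, the atom $o(\ell,f)$ is true in $M_X$ iff no $Y\supseteq X$ of level $f$ satisfies $\ell$.

These atoms have a negation-free definition. Fix $\ell\in\{x_i,\neg x_i\}$. Let $o_t(f)$ be the same statement restricted to the atoms $x_1,\dots,x_t$, with $\ell$ required only if $i\le t$. Then $o_0(f)$ is true iff $f\ne0$, and $o_t(f)$ is true for $f<0$. For $t\ne i$,
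$$o_t(f)=\big(x_t\vee o_{t-1}(f)\big)\wedge o_{t-1}(f-s_t).$$
The first conjunct rules out omitting $x_t$ from $Y$, and the second rules out including it. For $t=i$ we keep only the first conjunct if $\ell=\neg x_i$, and only the second if $\ell=x_i$. Then $o(\ell,f)=o_n(f)$.

A chain of binary conjunctions also defines $b_{i,f}=o(x_i,0)\wedge\dots\wedge o(x_i,f)$. This part has size $O(n^2F)$.

**Remainders.** For each $f$, take an addition circuit of size $O(np)$ that maps $Y\subseteq V$ to the bits of $(e(Y)-\lambda(f))\bmod2^p$. By De Morgan's laws we may assume that negations occur only at its inputs. Replace each input literal $\ell$ by $o(\neg\ell,f)$, and call the outputs $v_{f,\beta}$. The resulting circuit is negation-free.

Suppose that $Y$ is the only superset of $X$ of level $f$. Then $o(\neg\ell,f)$ is true in $M_X$ iff $Y$ satisfies $\ell$. Consequently,
$$\text{the atoms }v_{f,\beta}\text{ spell }r(Y)\text{ in }M_X.\tag{2}$$
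Since all $s_j$ are positive, this applies with $Y=X$ whenever $s(X)=f$.

**Registers.** We add the fact $d_F$ and, for $1\le f\le F$ and $0\le\beta<p$, the rules
$$d_{f-1}\leftarrow d_f,\ \mathrm{not}\ z_f.\qquad y_{f,\beta}\leftarrow d_{f-1}.\qquad y_{f,\beta}\leftarrow d_f,\ v_{f,\beta}.$$
Thus $d_f$ is true in $M_X$ iff $s(X)\le f$. The register of level $f$, formed by the atoms $y_{f,\beta}$, holds $C$ if $f>s(X)$, holds $r(X)$ if $f=s(X)$, and holds $0$ otherwise.

Finally, $\Delta$ contains for each rule the nogood that forbids a true body with a false head, together with all nogoods
$$\{z_f,\ o(x_1,f),\ o(\neg x_1,f)\}\qquad\text{and}\qquad\{x_i,\ d_f,\ b_{i,f}\}.\tag{3}$$
Every $M_X$ satisfies these, because $X$ itself is a superset of $X$ of level $s(X)$.

**Theorem 4.** *For every objective function $e$ with $n$ positive integer weights, spread $\rho$, and a $p$-bit least weight, the triple $R=\langle Q,\Delta,e'\rangle$ is a shifted rewriting that maintains GAC. It has $O(n^4p\rho)$ weighted literals and size $O(n^5(n+p)\rho)$. Moreover, $\kappa(P,R)=O(n^4p\rho)$ for every program $P$.*

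*Proof.* The size bounds follow from the construction. If $s(X)=f$, then
$$e'(X)=Cf+\lambda(f)+r(X)+C(F-f)=e(X)+CF,$$
so $R$ is a shifted rewriting.

*Arc consistency.* Let $x_i\notin T$ and $e(T)<c\le e(T)+w_i$. Run UP from $T$ on $\Delta\cup\Gamma_{c+CF}$. The exclusion and remainder circuits are negation-free, so UP derives each of their atoms that is true in $M_T$.

We show by downward induction that UP derives $\neg z_f$ for all $f$ with $s(T)+s_i\le f\le F$. Assume this for all levels above $f$. Then UP derives $d_F,\dots,d_f$, and hence all atoms in
$$B_f=\{y_{f',\beta}\mid f<f'\le F,\ 0\le\beta<p\}.$$
Note that $u(B_f+z_f)=CF+\lambda(f)$. Consider the sets $J\subseteq V\setminus T$ with $s(T\cup J)=f$. Each has $s(J)\ge s_i$ and is thus nonempty. There are three cases.

1. *There is no such $J$.* Then $o(x_1,f)$ and $o(\neg x_1,f)$ are derived, and the first nogood in (3) yields $\neg z_f$.

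2. *Some such $J$ has at least two elements.* Items 2 and 3 of Lemma 6 give
$$\lambda(f)\ge e(T\cup J)-w_1/2\ge e(T)+w_i\ge c.$$
Hence $B_f+z_f\in\Gamma_{c+CF}$, and this nogood yields $\neg z_f$.

3. *Such sets exist and all are singletons.* By Item 1 of Lemma 6 there is exactly one, say $\{x_j\}$, and $j\ge i$. By (2) and the last register rule, UP derives a set $D$ of atoms $y_{f,\beta}$ with $u(D)=r(T+x_j)$. Then
$$u\big((B_f+z_f)\cup D\big)=CF+e(T)+w_j\ge CF+c,$$
so this nogood yields $\neg z_f$.

This completes the induction. UP therefore derives $d_f$ for $f=s(T)+s_i-1$. Every superset of $T+x_i$ has level greater than $f$, so $b_{i,f}$ is true in $M_T$ and is derived as well. The second nogood in (3) now yields $\neg x_i$.

*Nogood number.* Let $c$ be the optimal value of $P$ under $e$. The empty set, if it is a solution, is excluded by the nogood $L(\emptyset)$. A solution $X$ of level $f\ge1$ makes all of $B_f+z_f$ true and has $r(X)\ge t$, where $t=c-\lambda(f)$. If $t\le0$, the nogood $B_f+z_f$ excludes all solutions of level $f$. If $t>C$, there are none.

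Otherwise, a $p$-bit number is at least $t$ iff its one-bits include one of the following sets $D$:

- the one-bits of $t$, or
- a zero-bit of $t$ together with all more significant one-bits of $t$.

There are at most $p$ such sets. Read as sets of atoms $y_{f,\beta}$, they all have weight at least $t$. The nogoods $(B_f+z_f)\cup D$ thus belong to $\Gamma_{c+CF}$ and exclude all solutions of level $f$. Altogether, $\kappa(P,R)\le pF+1$. ∎

Comparing this with Section 4.1 gives two consequences. The first is that the shift is essential.

**Corollary 2.** *For the objective function of Theorem 3 and the program $P^n_{\lfloor n/2\rfloor}$, every value-preserving arc consistent rewriting has nogood number at least $2^n/(n+1)$. Some shifted arc consistent rewriting has size $O(n^6)$ and nogood number $O(n^5)$.*

*Proof.* Apply Theorems 3 and 4 with $\rho<2$ and $p=n+1$, using $\binom n{\lfloor n/2\rfloor}\ge2^n/(n+1)$. ∎

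The shift can be hidden from the user if negative weights are available. Replacing each term $2^\beta y_{f,\beta}$ in (1) by $-2^\beta\,\neg y_{f,\beta}$ restores the original values exactly. Corollary 2 therefore also separates rewritings with signed weights from those with positive weights.

The second consequence is that the dependence on the spread is optimal.

**Corollary 3.** *Fix $\varepsilon>0$. No scheme of arc consistent rewritings keeps both the number of weighted literals and the nogood numbers of all programs below $\rho^{1-\varepsilon}$ times a polynomial in the bit length of the objective function.*

*Proof.* The function $e_{n,n}$ has length polynomial in $n$ and spread $\rho<n2^n$. By Theorem 2, an arc consistent rewriting of it has at least $2^n/(n+1)$ weighted literals, or has nogood number at least $2^n/(n+1)$ on some $P_S$. This quantity exceeds $\rho/(n^2+n)$. ∎

When $m$ is small compared with $n$, the functions $e_{n,m}$ exhibit a threshold. With fewer than $2^m/(n+1)$ weighted literals, some program needs $\binom n{\lfloor n/2\rfloor}$ nogoods. With $O(2^mn^5\log n)$ weighted literals, $O(2^mn^5\log n)$ nogoods suffice for every program.

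## 5 Related Work

The closest work is that of Bomanson and Janhunen (2020). Weight propagation, binomial programs, the counting of propagator nogoods, and Example 2 all come from there. Their analysis builds on the comparison of encodings and propagators by Abío et al. (2013). Their example shows that one particular rewriting loses GAC. Our lower bounds cover every rewriting in the sense of Definition 1, including the mixed-radix designs of Bomanson et al. (2016). For equal weights there is no conflict between the two goals, since sorting networks maintain GAC for cardinality constraints (Eén and Sörensson 2006). Sebastiani and Trentin (2017) apply sorting networks to groups of equal weights in optimization modulo theories.

Bailleux et al. (2009) gave polynomial-size arc consistent encodings of pseudo-Boolean inequalities with a fixed bound. The dynamic polynomial watchdog of Paxian et al. (2018) supports a changing bound, which the optimization procedure writes into the encoding through dedicated variables. Chu and Stuckey (2013) keep the original linear propagator and let it explain its inferences with partial-sum literals. The latter two approaches need the solver's cooperation and so fall outside our lower bounds. The same holds for a solver that enforces the original and the rewritten bound side by side. Core-guided methods (Andres et al. 2012; Morgado et al. 2014) are not covered either, because they reformulate the objective function using information about the program.

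Bessiere et al. (2009) characterize polynomial-size clausal decompositions of propagators by monotone circuits and obtain lower bounds from circuit complexity. Our lower bounds have a different source, as they put no limit on $Q$ or $\Delta$. Our construction does use the easy direction of their characterization, namely that UP evaluates monotone circuits. The exclusion atoms follow the standard dynamic program for knapsack constraints (Trick 2003). Substituting them for input literals adapts the pseudo-complements that Berkowitz (1982) introduced for slice functions.

## 6 Conclusion

We have studied when optimization rewriting can shorten optimality proofs without weakening unit propagation. For distinct weights, a weighted comparator network maintains GAC only if all its weighted wires copy input atoms. Other value-preserving rewritings can need exponentially many nogoods even for nearly equal weights. Once values may be shifted, both goals can be met at a cost linear in the spread of the weights and polynomial in the length of the objective function, and the exponent of the spread cannot be lowered.

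The construction establishes what is possible in principle. Its polynomial overhead is large, and we have not evaluated it experimentally. Two questions remain open: how far this overhead can be reduced, and how the picture changes if an atom must be falsified only when its weight exceeds the remaining slack by a fixed factor.
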